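# When Consistency Solves the Relaxed Labeling Problem

Claude

*Autonomous unpublished manuscript*

Schlesinger, Antoniuk and Vodolazskii proved that an ε-consistent permuted supermodular problem with power $P$ and $|\Im|$ neighbor pairs has a labeling of quality at least $P-2\varepsilon|\Im|$. We determine all classes of problems, given by a set of quality tables and unrestricted vertex qualities, in which this bound holds for relaxed labelings. They are the classes in which no acyclic problem expresses the relation "exactly one of three". Tables may have any arity, with $2|\Im|$ replaced by the sum of the arities. For a finite set of rational tables the condition can be tested in polynomial time.

**Key words**: labeling, relaxed labeling, diffusion, arc consistency, permuted supermodularity, majority operation.

## Preface

Diffusion and related algorithms decrease an upper bound on the quality of a labeling, called the power, until the best edges become almost consistent. The least possible power is the quality of the best relaxed labeling, but consistency does not always ensure that this value is reached. One would like to know when it does.

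Our starting point is Theorem 11 of [1]. It states that an ε-consistent permuted supermodular pairwise problem has a strict labeling of quality at least $P-2\varepsilon|\Im|$. Exact consistency is also known to suffice for supermodular terms of higher arity [4, 5]. For pairwise problems with two labels it gives the relaxed optimum, although the strict problem is NP-hard [3, 6]. Dlask and Werner found further linear programs that coordinate descent solves [7], and related this property to completeness of constraint propagation [8].

Two neighboring questions have been answered. Diffusion converges to a fixed point [9], and the classes in which the relaxed and strict optima coincide have been characterized [10]. Neither result says when a fixed point attains the relaxed optimum. To our knowledge, the classes with this property have not been described before.

The paper has three parts. First we show a small obstacle and formulate the main theorem, which says that every failing class contains it. Next we prove the theorem. It extends the bound of [1], with the same coefficient, to a family of classes that cannot be enlarged and that includes NP-hard classes with inexact relaxation. Finally we show how to recognize these classes, and return to diffusion and to strict labelings.

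## 1. The simplest example of an obstacle

Take three objects $t_1,t_2,t_3$ with labels "yes" and "no". For each set $J\subseteq\{1,2,3\}$ with $|J|\ge2$ take one more object, whose labels are the elements of $J$. Its neighbors are the objects $t_m$, $m\in J$. An edge between label $j$ and a label of $t_m$ has quality $0$ if that label correctly answers the question "is $j=m$?", and quality $-1$ otherwise.

The power is $0$, and every label has a best edge towards every neighbor. Suppose that a relaxed labeling has quality $0$, and let $w_m$ be the weight of "yes" at $t_m$. Then

$$w_1+w_2=w_1+w_3=w_2+w_3=1,\qquad w_1+w_2+w_3=1, \tag{1}$$

which is impossible. So consistency does not give the least power here.

Examples of this kind are well known [3], and objects with three labels can even encode arbitrary linear programs [11]. We shall see that (1) is the only obstacle.

## 2. Main concepts and formulation of the result

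Let $K$ be a finite set of labels. A *table* of arity $n$ is a function $f:K^n\to\mathbb R\cup\{-\infty\}$ with at least one finite value. A *shift* of $f$ is a table $f(x)+\sum_i\varphi_i(x_i)$, where $\varphi_i:K\to\mathbb R$.

Let $\Gamma$ be any set of tables. A *$\Gamma$-problem* consists of a finite set $T$ of objects and a finite set $\Im$ of terms. A term $s$ has a list of $n_s$ distinct objects and a table $g_s$ that is a shift of a table from $\Gamma$. Every object occurs in some term. Shifts account both for arbitrary finite vertex qualities and for equivalent transformations. Put

$$c_s=\max g_s,\qquad P=\sum_{s\in\Im}c_s,\qquad N=\sum_{s\in\Im}n_s.$$

The number $P$ is the *power*. In a pairwise problem $N=2|\Im|$.

The quality of a *strict labeling* $T\to K$ is the sum of the values of the terms. A *relaxed labeling* consists of probability vectors $\alpha_t$ on $K$ and $\beta_s$ on the tuples where $g_s$ is finite, such that the marginal of $\beta_s$ at each of its objects $t$ is $\alpha_t$. Its quality is $\sum_s\sum_x\beta_s(x)g_s(x)$. Let $G^*$ be the best such quality, or $-\infty$ if there is no relaxed labeling. Clearly $G^*\le P$.

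A problem is *ε-consistent* if there are nonempty sets $K_t\subseteq K$ with the following property. For every term $s$, every object $t$ of $s$ and every $k\in K_t$, some tuple with $g_s(x)\ge c_s-\varepsilon$ has label $k$ at $t$ and has all its labels in the respective sets. For connected pairwise problems this is the definition of [1].

A *face* of a table is the set of maximizers of one of its shifts. A *network* consists of objects and terms as above, but each term carries a face of a table from $\Gamma$. A *solution* is a labeling whose tuple in every term belongs to the face of that term. A network is *acyclic* if the incidence graph of its objects and terms is a tree. It is *consistent* if, for each object, all faces containing that object have the same projection onto it.

A nonempty relation is *derived* if it is the projection of the solution set of an acyclic network onto a list of objects, repetitions allowed. A *tripod* of $\Gamma$ is a derived relation

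$$\{(z_1,y_2,y_3),\ (y_1,z_2,y_3),\ (y_1,y_2,z_3)\},\qquad y_m\ne z_m. \tag{2}$$

**Theorem 1.** For any set $\Gamma$ of tables the following statements are equivalent.

a) $\Gamma$ has no tripod.

b) For every $\varepsilon\ge0$, every ε-consistent $\Gamma$-problem has a relaxed labeling in which each term $s$ uses only tuples of quality at least $c_s-n_s\varepsilon$. In particular,

$$P-\varepsilon N\le G^*\le P. \tag{3}$$

c) Every $0$-consistent $\Gamma$-problem satisfies $G^*=P$.

The implication a) ⇒ b) also applies to a single problem. Rename the labels so that different objects have disjoint label sets, extend the tables by $-\infty$, and let $\Gamma$ consist of these tables. If this $\Gamma$ has no tripod, we say that the problem has no tripod. All permuted supermodular problems have this property (Section 7).

## 3. Faces and derived relations

A *face of a nonempty relation* $R$ is the set of maximizers on $R$ of a function $\sum_i\varphi_i(x_i)$. Any nonempty restriction of $R$ to a product of label sets is a face. A face of a face of a table or relation is again its face: add a small multiple of the second function to the first.

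**Lemma 1.**

1) Let $S'$ be a face of the solution set of an acyclic network. The projection of $S'$ onto each term is a face of the relation of that term. These projections form a consistent network with solution set $S'$.

2) Derived relations are closed under projection, under taking faces, and under gluing two relations along one position, provided the result is nonempty.

3) View a derived binary relation as a bipartite graph without isolated nodes, with components $(A_i,B_i)$. Then $\bigcup_i A_i\times B_i$ and $\bigcup_i A_i\times A_i$ are derived.

**Proof.** 1. Let $S'$ maximize $\sum_t\varphi_t(x_t)$. Root the tree at an object and use dynamic programming. Put $V_t(k)=\varphi_t(k)+\sum_sW_s(k)$, summing over the child terms of $t$. Here $W_s(k)$ is the maximum of $\sum_{t'}V_{t'}(x_{t'})$ over tuples of $s$ with $x_t=k$, and $t'$ runs over the children of $s$. An empty maximum is $-\infty$.

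A solution belongs to $S'$ exactly when its root label maximizes $V$ and its tuple in each term attains the finite value $W_s(x_t)$. These tuples form a face: first restrict to labels with finite $V_{t'}$, and then maximize $\sum_{t'}V_{t'}(x_{t'})-W_s(x_t)$.

Now restrict each object to the labels it takes in $S'$. The solution set is then $S'$. Every remaining tuple extends to a solution: on the branch behind each of its objects, use a member of $S'$ with the required label there. So the remaining faces are the projections of $S'$.

2. Closure under projection is immediate, and closure under faces follows from 1). Two trees with one object identified form a tree, which gives gluing.

3. Compose the relation alternately with its inverse sufficiently many times. This proves the lemma.

We say that a label $c$ is *detachable* from two other distinct labels $a,b$ if some relation $\{(a,y),(b,y),(c,z)\}$ with $y\ne z$ is derived. If each of three labels is detachable from the other two, then gluing the three relations gives a tripod.

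The next lemma removes ε from the problem. Its proof is the usual row and column reduction of a matrix, applied to each position in turn.

**Lemma 2.** In an ε-consistent problem every table $g_s$ has a face whose projections are exactly the sets $K_t$ and whose tuples all have quality at least $c_s-n_s\varepsilon$.

**Proof.** Work on the product of the sets $K_t$ of the term. Put $h_0=g_s-c_s$ and, for $i=1,\dots,n_s$,

$$u_i(k)=\max\{h_{i-1}(x):x_i=k\},\qquad h_i(x)=h_{i-1}(x)-u_i(x_i).$$

If $h_0\le h_{i-1}\le0$, then ε-consistency gives $-\varepsilon\le u_i\le0$, and hence $h_{i-1}\le h_i\le0$. So these inequalities hold for all $i$, and a zero of $h_i$ remains a zero at all later steps.

After step $i$, every label at position $i$ occurs in a zero. Thus the zero set of $h_{n_s}$ has the required projections. On this set $g_s(x)=c_s+\sum_iu_i(x_i)\ge c_s-n_s\varepsilon$. Giving the labels outside the sets $K_t$ a sufficiently negative shift shows that it is a face. This proves the lemma.

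## 4. Weights of labels

We now construct the vectors $\alpha_t$. They will depend only on $\Gamma$ and on the set $K_t$. The three cases in the construction resemble the decomposition of partitive set families [12], although that theory is not used.

A *matching* between label sets $L$ and $L'$ is a derived relation $\bigcup_{i=1}^mA_i\times B_i$, where the sets $A_i$ partition $L$ and the sets $B_i$ partition $L'$.

**Lemma 3.** If $\Gamma$ has no tripod, then each nonempty $L\subseteq K$ can be given a probability vector $\alpha_L$ on $L$ so that every matching satisfies

$$\alpha_L(A_i)=\alpha_{L'}(B_i),\qquad i=1,\dots,m. \tag{4}$$

**Proof.** Call a partition of $L$ *derived* if it has at least two parts and its equivalence relation is derived. A derived partition with two parts is a *split*, and its parts are *sides*. If a side contains exactly one of three labels, that label is detachable from the other two.

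1\. Let $\theta,\theta'$ be derived partitions of $L$. To each of some parts $A$ of $\theta$ assign a part $\sigma(A)$ of $\theta'$ that meets it. Then $\bigcup_A A\times\sigma(A)$ is derived. Indeed, compose the two equivalence relations, allowing in the middle only one chosen label from each $A\cap\sigma(A)$. If $\sigma$ is defined on all parts and is not constant, Lemma 1 shows that merging parts with equal $\sigma$ gives a derived partition.

2\. Let $\theta$ be a derived partition with at least three parts, and let $\{X,Y\}$ be a split. *At most one part of $\theta$ meets both $X$ and $Y$.*

Suppose that $A_1,A_2$ do, and that a third part $A_3$ meets, say, $X$. Choose one label in each of these parts. The assignments $(Y,X,X)$, $(X,Y,X)$ and $(Y,Y,X)$ in step 1 detach the three labels in turn, giving a tripod.

If a part $A$ meets both sides, step 1 also shows that each of $X\setminus A$ and $X\cup A$ is a side, unless it is empty or equals $L$.

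3\. *If a derived partition $\theta$ has at least three parts and no strictly coarser derived partition, then every derived partition $\theta'$ of $L$ refines it.*

Otherwise some part $B$ of $\theta'$ meets two parts of $\theta$. If some part of $\theta$ misses $B$, assign $B$ to all parts that meet it, and assign the rest in any permitted way. If all parts meet $B$, assign another part of $\theta'$ to one part that meets it, and assign $B$ to the rest. In either case $\sigma$ is neither constant nor injective. Step 1 gives a strictly coarser derived partition, a contradiction.

4\. If $L$ has no derived partition, let $\alpha_L$ be uniform. Otherwise we define disjoint proper subsets of $L$, called its *ends*. By step 3, exactly one of the following cases holds. In the last two, every derived partition refines a split.

*Star: there is no split.* Then there is a coarsest derived partition, with at least three parts. Its parts are the ends.

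*Square: two splits cross,* that is, the four intersections of their sides are nonempty. These four quadrants are the ends.

In this case there is no other split. To see this, suppose that labels $a,b$ from opposite quadrants lie on the same side of some split. Let $c$ belong to either remaining quadrant. In the triple $a,b,c$, the two crossing splits detach $a$ and $b$. Hence $c$ must lie on the same side as $a,b$. Repeating the argument with the other two quadrants puts all of $L$ on that side, which is impossible. So every split separates any two labels from opposite quadrants, and is therefore one of the two given splits.

*Chain: there are splits, and no two cross.* The ends are the sides that are minimal under inclusion.

Two different minimal sides $X,X'$ are disjoint. Otherwise the absence of crossing gives $X\cup X'=L$, and $L\setminus X$ is a side properly contained in $X'$. Three disjoint sides would give a tripod. Since every side contains a minimal one, there are exactly two ends, and every split separates them.

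In all three cases define $\alpha_L$ recursively as the arithmetic mean of the vectors $\alpha_C$ over the ends $C$. Every side of a split of $L$ then has weight $1/2$.

5\. We prove (4) by induction on $|L|$. For $m=1$ both weights are $1$. For $m=2$ all weights are $1/2$. Let $m\ge3$, and put $\theta=\{A_1,\dots,A_m\}$.

Let $\Theta$ be the family of partitions of $\{1,\dots,m\}$ that describe derived coarsenings of $\theta$, including $\theta$ itself. Composition with the matching shows that $\{B_1,\dots,B_m\}$ gives the same family $\Theta$.

We claim that $\Theta$ falls under the same case of step 4 as $L$, and that its ends $I_1,\dots,I_p$ correspond bijectively to the ends $C_1,\dots,C_p$ of $L$, with

$$C_j=\bigcup_{i\in I_j}A_i,\qquad\text{or else}\qquad I_j=\{i\}\ \text{ and }\ C_j\subset A_i. \tag{5}$$

For a star, the coarsest partition is a coarsening of $\theta$, and the claim follows.

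For a square, $\theta$ refines one of the two splits. Suppose that a part $A$ meets both sides $X,Y$ of the other. Then $X\setminus A$ is a nonempty proper subset of $X$. By step 2 it is a side of a third split, which is impossible. Thus $\theta$ refines both splits, and the claim follows.

For a chain, $\theta$ refines at least one split, and no splits in $\Theta$ cross. Let $C$ be an end of $L$. If $C$ is a union of parts, it gives a minimal side in $\Theta$. Otherwise a part $A$ meets both $C$ and its complement. By step 2 and minimality, $C\setminus A$ is empty. By step 2 again, $A=C\cup A$ is a side. Being a single part, it gives a minimal side in $\Theta$. The two ends give different sides because every split separates them. There is no other minimal side in $\Theta$, because every side contains an end of $L$.

6\. Statement (5) holds with the same sets $I_j$ for the ends $C'_j$ of $L'$. If $I_j=\{i\}$, then $\alpha_{C_j}$ is concentrated on $A_i$ and $\alpha_{C'_j}$ on $B_i$. If $|I_j|\ge2$, the matching restricts to a matching between $C_j$ and $C'_j$, and induction applies. In both cases $\alpha_{C_j}(A_i)=\alpha_{C'_j}(B_i)$ for all $i$. Averaging over $j$ gives (4). This proves the lemma.

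## 5. From pairs of objects to whole terms

It remains to construct the vectors $\beta_s$. For $n=2$ the next lemma is the classical feasibility condition of the transportation problem. For larger $n$ it depends on the absence of tripods.

**Lemma 4.** Let $\Gamma$ have no tripod, let $R\subseteq K^n$ be derived, $n\ge2$, and let $\alpha_1,\dots,\alpha_n$ be probability vectors on $K$. Suppose that

$$\alpha_i(X)\le\alpha_j(Y)\quad\text{whenever } i\ne j \text{ and }\ x_i\in X\Rightarrow x_j\in Y\ \text{ holds on }R. \tag{6}$$

Then the $\alpha_i$ are the marginals of a probability vector on $R$.

**Proof.** 1. Identify each tuple with its array of $0/1$ weights, and let $M(R)$ be the convex hull of $R$. Its nonempty faces correspond to the faces of $R$. Let $\Lambda(R)$ be the affine space of real arrays $\alpha$ defined by the equations $\alpha_i(K)=1$ and

$$\alpha_i(X)=\alpha_j(Y)\quad\text{whenever } i\ne j\text{ and }\ x_i\in X\Leftrightarrow x_j\in Y\ \text{ holds on }R.$$

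It suffices to prove, for all derived $R\subseteq K^n$, that

$$\Lambda(R)=\operatorname{aff}M(R). \tag{7}$$

Indeed, an array satisfying (6) then lies in $\operatorname{aff}M(R)$. For each facet $F$, statement (7) for $F$ gives an equation $\alpha_i(X)=\alpha_j(Y)$ that holds on $F$ but not on $R$. The difference of its two sides has constant sign on $M(R)$ and defines that facet. So every facet inequality occurs in (6).

2\. We prove (7) by induction on $\dim M(R)$. It is clear for a single tuple. Otherwise choose a facet $F$ of $R$ and a tuple $r\in R\setminus F$. The relation $F$ is derived. Since $M(R)\subseteq\Lambda(R)$, it is enough to show that $\Lambda(F)$ is cut out of $\Lambda(R)$ by one equation.

For a set $I$ of positions, consider the graph on $I\times K$ in which the nodes $(i,x_i)$, $i\in I$, are joined for every $x\in F$. Call its components, including isolated nodes, *$I$-components*. For a union $U$ of $I$-components and distinct $i,j\in I$, put

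$$D^U_{ij}(\alpha)=\sum_{(i,k)\in U}\alpha_i(k)-\sum_{(j,k)\in U}\alpha_j(k).$$

This function vanishes on the facet $F$, so it has the same sign at all tuples of $R\setminus F$. Its values there lie in $\{0,1,-1\}$. Hence it is constant on $R\setminus F$. In particular:

$(*)$ If $U$ contains both or neither of $(i,r_i)$ and $(j,r_j)$, then $D^U_{ij}$ vanishes on $R$, and therefore on $\Lambda(R)$.

Call a pair $i,j$ *separated in $I$* if these two nodes lie in different $I$-components. Call it *open* if it is separated in $\{i,j\}$. For an open pair put $d_{ij}=D^U_{ij}$, where $U$ is the $\{i,j\}$-component of $(i,r_i)$.

From now on all functions are considered on $\Lambda(R)$. Applying $(*)$ to the union of the two components gives $d_{ij}=d_{ji}$. Also by $(*)$, the space $\Lambda(F)$ is defined within $\Lambda(R)$ by the equations $d_{ij}=0$ for open pairs. We must show that all these functions coincide.

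3\. *If the pairs $i,j$ and $k,l$ are both separated in one set $I$, then $d_{ij}=d_{kl}$.*

Let $U_i$ denote the $I$-component of $(i,r_i)$. Whenever $U_i\ne U_j$, statement $(*)$ gives $d_{ij}=D^{U_i}_{ij}$. If also $U_i\ne U_k$, it gives $d_{ij}=d_{ik}$. Since $U_k\ne U_l$, we may assume $U_k\ne U_i$. Then $d_{ij}=d_{ik}=d_{ki}=d_{kl}$.

4\. Let $i,j$ and $k,l$ be open pairs. Call a position $i$ *new* if $r_i$ does not occur at that position in $F$. Then $(i,r_i)$ is isolated, and $d_{ij}=\alpha_i(r_i)$ for every $j\ne i$.

If both pairs contain new positions, say $i$ and $k$, we are done: either $i=k$, or $d_{ij}=d_{ik}=d_{ki}=d_{kl}$. So assume that neither $i$ nor $j$ is new. Two cases remain.

- (A) The position $k$ is new. Then $d_{kl}=d_{ki}$, and we take $I=\{i,j,k\}$.
- (B) Neither $k$ nor $l$ is new. We take $I=\{i,j,k,l\}$.

Name each nonisolated $\{i,j\}$-component by one of its labels at position $i$. In every tuple of $R$, replace $x_i$ and $x_j$ by the names of their components. In case (B), do the same with $x_k,x_l$ and the $\{k,l\}$-components. In case (A), take $x_k$ twice instead.

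By the constancy noted in step 2, all tuples of $R\setminus F$ give the same quadruple as $r$. The naming maps are derived relations by Lemma 1. We therefore obtain a derived relation

$$Q=\{(u,u,v,v):(u,v)\in H\}\ \cup\ \{q\},\qquad q=(u_1,u_2,v_1,v_2),\quad u_1\ne u_2.$$

Here $H$ is the bipartite graph obtained from $F$. Its components correspond to the nonisolated $I$-components. In case (A), $v_1=v_2$ is not a node on the second side of $H$. In case (B), $v_1\ne v_2$.

By step 3 it suffices to show that no path of $H$ joins $u_1$ to $u_2$ and, in case (B), that none joins $v_1$ to $v_2$.

5\. Suppose otherwise, and take a shortest path of either kind. By symmetry assume that it joins $u_1$ to $u_2$. It is an induced path. In case (B) it cannot contain both $v_1$ and $v_2$. So in either case we may assume that it avoids $v_1$. Let $p_1,\dots,p_{2m}$ be the tuples of $Q$ corresponding to its edges, starting from $u_1$.

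For every $e<2m$, the triple $\Delta_e=(p_e,p_{2m},q)$ is a face of $Q$. Indeed, on an induced path we can choose $\varphi(u)+\psi(v)$ to vanish on two prescribed edges and to be negative on all other edges of $H$. Apply $\varphi$ at the first position and $\psi$ at the third. The function $[x_1=u_1]-[x_2=u_1]$ equals $1$ at $q$ and $0$ elsewhere on $Q$. Adding a suitable multiple of it makes the value at $q$ zero too.

For $e<2m-1$, the triples $\Delta_e$ and $\Delta_{e+1}$ have the same three distinct labels, in the same order, at some position. It is the first position if $p_e,p_{e+1}$ share a node $u$, and the third if they share a node $v$. Gluing $\Delta_1,\dots,\Delta_{2m-1}$ along these positions gives a derived relation with exactly three tuples.

At the first two positions of $\Delta_1$, these tuples have labels $(u_1,u_2,u_1)$ and $(u_1,u_2,u_2)$. At the third position of $\Delta_{2m-1}$ they have labels $(v,v,v_1)$ with $v\ne v_1$. Projection onto these three positions gives a tripod, a contradiction. This proves the lemma.

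## 6. Proof of the main theorem

**Proof of Theorem 1.** 1. Assume a), and consider an ε-consistent problem. Take the faces $R_s$ of Lemma 2, and put $\alpha_t=\alpha_{K_t}$ as in Lemma 3. For a unary term take $\beta_s=\alpha_t$. For every other term we check (6).

Let $E\subseteq K_t\times K_{t'}$ be the projection of $R_s$ onto two objects, and suppose that $k\in X\Rightarrow k'\in Y$ holds on $E$. Let $Y_0\subseteq Y$ be the set of neighbors of $X$ in $E$. Let $X_0\supseteq X\cap K_t$ consist of the labels of $K_t$ all of whose neighbors lie in $Y_0$.

The function $[k\in X_0]-[k'\in Y_0]$ is nonpositive on $E$. Its zero set $E_0$ covers all labels of $K_t$ and $K_{t'}$. Indeed, all edges from $X_0$ and all edges from $K_{t'}\setminus Y_0$ are in $E_0$. Each label of $Y_0$ has a neighbor in $X_0$, and each label of $K_t\setminus X_0$ has one outside $Y_0$.

Thus $E_0$ is a face of $E$, and its components give a matching between $K_t$ and $K_{t'}$. The sets $X_0,Y_0$ are unions of corresponding parts. By Lemma 3,

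$$\alpha_t(X)\le\alpha_t(X_0)=\alpha_{t'}(Y_0)\le\alpha_{t'}(Y).$$

Lemma 4 now gives $\beta_s$ on $R_s$. The bound of Lemma 2 yields b).

2\. Statement c) follows from b) with $\varepsilon=0$.

3\. Suppose that an acyclic network defines the tripod (2) on objects $t_1,t_2,t_3$. For $J\subseteq\{1,2,3\}$ with $|J|\ge2$, let $S_J$ consist of the solutions that have label $y_m$ at $t_m$ for every $m\notin J$. By Lemma 1, $S_J$ is the solution set of a consistent acyclic network. In that network each $t_m$, $m\in J$, has the label set $\{y_m,z_m\}$.

Take disjoint copies of these four networks. For each $m$, identify the objects $t_m$ of all copies with $m\in J$. The resulting network is consistent. Replace each face by a shift whose maximum is $0$ and is attained exactly on that face. We get a $0$-consistent $\Gamma$-problem with $P=0$.

A relaxed labeling of quality $0$ would use only these faces. On each acyclic copy it would be a mixture of solutions, as one sees by sampling labels outwards from a root. The weights $w_m=\alpha_{t_m}(z_m)$ would then satisfy (1), which is impossible. The set of relaxed labelings is compact, so $G^*<0$ and c) fails. This proves the theorem.

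The coefficient $n_s$ cannot be lowered, even for supermodular tables. Let $K=\{1,2,3\}$, and arrange $m$ objects in a cycle. On consecutive objects put the table equal to $0$ when $k=3$ or $k'=1$, and to $-\infty$ otherwise. Every relaxed labeling satisfies $\alpha_{t+1}(2)+\alpha_{t+1}(3)\le\alpha_t(3)$. Summing around the cycle gives $\alpha_t(2)=0$ for all $t$.

Now add $M$ terms of arity $n\ge2$ with the table $-\varepsilon\sum_i|x_i-2|$. The problem is ε-consistent, with $P=0$, $G^*=-\varepsilon nM$ and $N=nM+2m$. For $\varepsilon>0$, the ratio $(P-G^*)/(\varepsilon N)$ tends to $1$ as $M/m\to\infty$.

## 7. Recognition of classes without tripods

A *triangle* is an ordered triple of distinct tuples that form a face of a table from $\Gamma$. At each position it has a *column* of three labels. Two triangles are *adjacent* if they have a common column consisting of three distinct labels. A triangle has *mark* $m$ if, in one of its columns, the $m$-th label differs from the other two and those two are equal. This graph is a three-label analogue of the graph of label pairs used in [14].

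A *majority operation* is a map $\mu:K^3\to K$ with $\mu(a,a,b)=\mu(a,b,a)=\mu(b,a,a)=a$.

**Theorem 2.** The following statements are equivalent.

a) $\Gamma$ has no tripod.

b) No component of the graph of triangles contains all three marks.

c) Some majority operation, applied position by position, preserves every face of every table from $\Gamma$.

For a finite $\Gamma$ given by explicit rational tables, these conditions can be tested in polynomial time.

**Proof.** 1. Suppose that a component contains all three marks. Join three marked triangles by a finite tree in this component, and glue along the common columns. The resulting network has three solutions, and the marked columns give a tripod. So a) implies b).

2\. Conversely, let an acyclic network define (2) on $t_1,t_2,t_3$. Choose vertex qualities that give all its solutions different values. By adding constants at the vertices $(t_m,z_m)$, make the best values for the three tuples of (2) equal. This gives a face with exactly three solutions $x^1,x^2,x^3$, where $x^m$ has label $z_m$ at $t_m$. By Lemma 1 we may assume that these are all the solutions and that the terms carry their projections.

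Let $Z_{12}$ be the set of objects and terms where $x^1$ and $x^2$ differ. It is a subtree. Otherwise an object where they agree separates two of its nodes, and exchanging the two solutions on one branch gives four different solutions in total.

Define $Z_{13}$ and $Z_{23}$ likewise. The three subtrees intersect pairwise, at the objects $t_m$, so they have a common node. It may be taken to be a term, which is then a triangle.

The path from this term to $t_3$ stays in $Z_{13}\cap Z_{23}$. While it stays in $Z_{12}$, it passes through adjacent triangles. Its first node outside $Z_{12}$ is an object, which gives mark $3$ to the preceding triangle. Marks $1$ and $2$ are obtained in the same way. So b) implies a).

3\. An operation as in c) preserves all derived relations. Applied to (2), it gives $(y_1,y_2,y_3)$, which is not in (2). So c) implies a).

4\. Assume a). For distinct labels put $\mu(a_1,a_2,a_3)=a_m$, where $m$ is the least index such that $a_m$ is not detachable from the other two. On the remaining triples use the majority rule.

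By Lemma 4, applied to $0/1$ weights, a derived relation of arity at least two is determined by its binary projections. Unary relations are preserved because $\mu$ returns one of its arguments. It thus suffices to take a derived binary relation $E$ containing $(a_m,b_m)$, $m=1,2,3$, and to show that $(\mu(a),\mu(b))\in E$.

We use one observation. Suppose that the $a_m$ are distinct and that a label $y$ is adjacent in $E$ to two of them but not to the third, $a_m$. Then $a_m$ is detachable. Indeed, restrict $E$ to $\{a_1,a_2,a_3\}\times\{y,b_m\}$ and maximize $[k=a_m]-[k'=b_m]$.

If both triples have repetitions, their majority values occur at a common index. If exactly one has a repetition, the observation gives the claim.

Let both triples have distinct labels, with $\mu(a)=a_m$ and $\mu(b)=b_l$. Suppose that $(a_m,b_l)\notin E$. Then $m\ne l$; let $h$ be the third index. The observation, used on both sides, excludes $(a_h,b_l)$ and $(a_m,b_h)$ from $E$.

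Put $\rho(m)=0$, $\rho(h)=1$, $\rho(l)=2$. Every pair $(a_i,b_j)\in E$ now satisfies $\rho(j)\le\rho(i)$, with equality only for $i=j$. Hence the bijection $\{(a_i,b_i):i=1,2,3\}$ is a face of $E$. The two triples then have the same detachable indices, so $m=l$, a contradiction. Thus a) implies c).

5\. Whether three given tuples form a face is a system of linear equations and strict inequalities in the shifts. It can be decided by linear programming. So the graph of triangles can be built, and b) checked, in polynomial time. This proves the theorem.

For a pairwise table, the test of one triple involves at most three rows and three columns. A single pairwise problem can therefore be tested in $O(|\Im||K|^6)$ arithmetic operations, where $|K|$ is the number of labels per object.

Theorem 2 also shows that Lemma 4 is a fractional counterpart of the Baker–Pixley theorem [13], by which a relation with a majority operation is determined by its binary projections.

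Condition c) gives examples of classes without tripods.

- Order the labels of each object, and allow any table that becomes supermodular after reversing the order in some of its arguments. Its faces are sublattices for the modified orders, so they are preserved by the median. This includes all permuted supermodular problems and all pairwise two-label problems. It also includes the mixtures of supermodular and submodular pairwise tables whose relaxation was studied in [15].

- Let a label be a pair (layer, level). Let each pairwise table match the layers by its own permutation and forbid unmatched layers. On each matched pair of layers, let it be supermodular or submodular in the levels. Define $\mu$ as the median if all three layers coincide, as the first of the two labels in a common layer if exactly two coincide, and as the first argument otherwise. This operation preserves the faces. Cycles of permutations can force layer weights such as $1/3$, so the theorem also covers relaxations that are not half-integral.

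## 8. Diffusion and strict labelings

We use the following property of diffusion, proved in [2] and stated as Theorem 9 in [1]. For a connected pairwise problem with finite qualities, the $i$-th iterate is $\varepsilon_i$-consistent, where the least such $\varepsilon_i$ tends to zero.

**Theorem 3.** If a connected pairwise problem with finite qualities has no tripod, the powers $P_i$ of its diffusion iterates satisfy

$$0\le P_i-G^*\le2\varepsilon_i|\Im|,\qquad\text{and hence}\qquad P_i\to G^*.$$

**Proof.** Diffusion replaces tables by their shifts and preserves the quality of every relaxed labeling. Apply (3) to each iterate. This proves the theorem.

The number $\varepsilon_i$ is computable from the current tables. So the bound gives a stopping rule that does not require knowledge of $G^*$.

Call $\Gamma$ *exact* if the best strict and relaxed qualities coincide in every $\Gamma$-problem. Supermodular tables form an exact set, also when they take the value $-\infty$ [10]. After the renaming of labels described in Section 2, the next theorem therefore contains Theorem 11 of [1]. It also finds the labeling without the label orders, without integer qualities, and without further diffusion.

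**Theorem 4.** If $\Gamma$ is exact, every ε-consistent $\Gamma$-problem has a strict labeling in which each term $s$ has quality at least $c_s-n_s\varepsilon$. Given the sets $K_t$, such a labeling is found by the reduction of Lemma 2 and at most $|T||K|$ runs of arc consistency.

**Proof.** Suppose that $\Gamma$ has a tripod. In step 3 of the proof of Theorem 1, keep only the three copies with $|J|=2$. In each copy, average two solutions with different projections onto $t_1,t_2,t_3$. This gives a relaxed labeling of quality $0$, with all $w_m=1/2$. No strict labeling has quality $0$, because the first three equations of (1) have no $0/1$ solution. This contradicts exactness, so $\Gamma$ has no tripod.

Now represent any consistent network by shifts with maximum $0$. By Theorem 1 it has a relaxed labeling of quality $0$, and by exactness it has a solution.

Arc consistency repeatedly deletes labels that have no remaining tuple in some term. Nonempty restrictions of faces are faces. Hence a network has a solution exactly when this procedure leaves every label set nonempty.

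Start with the consistent network of Lemma 2. For each object in turn, try its labels until arc consistency leaves all sets nonempty, and retain that choice. Solvability is preserved, and the final labeling has the required qualities. This proves the theorem.

## 9. Concluding remarks: what is still unknown about diffusion?

For classes with unrestricted vertex qualities there are only two possibilities. Either ε-consistency determines the relaxed optimum to within $\varepsilon N$, or even exact consistency can leave a gap, because the class expresses the equations (1).

The necessity statement concerns classes. An individual problem with a tripod may still be solved by diffusion, as acyclic problems are. A criterion that also uses the neighborhood structure remains to be found. Our bound also says nothing about the number of iterations needed to reach a given ε. Whether the absence of tripods makes this number polynomial is a question we leave open.
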